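\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,mathtools,enumitem,tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the optimal gap of bilinear envelopes\\ over partitions into nonconvex polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

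\begin{abstract}
\noindent We determine how much a piecewise relaxation of $f(x,y)=xy$ can gain from nonconvex cells. The unit square is partitioned into at most $N$ simple polygons with at most $m$ vertices each, where $N,m\ge4$. The gap between the concave and the convex envelope of $f$ over each cell is measured at the points of that cell. With convex cells, the best possible gap has order $1/N$. With nonconvex cells, we prove that it has the exact order
\[
\frac{1}{N\log\log\min\{N,m\}},
\]
both in the maximum and on average, and that orthogonal polygons attain this order. The gain from nonconvexity is therefore unbounded, but a gain by a factor $K$ requires both $N$ and $m$ to be doubly exponential in $K$. The lower bound rests on the fact that a cell with a small gap on a large area has two long thin arms, and that arms of different cells cannot cross. If cells may overlap and have any number of vertices, the exact order is $1/(N\log N)$.

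\medskip
\noindent\textbf{Keywords:} Convex envelopes \textperiodcentered\ Bilinear terms \textperiodcentered\ Orthogonal polygons \textperiodcentered\ Piecewise relaxations \textperiodcentered\ Lower bounds
\end{abstract}

\section{Introduction}\label{sec:intro}

Global solvers for mixed-integer nonlinear programs treat an equation $z=xy$ by enclosing the product between a convex and a concave function. When the enclosure is too loose, they subdivide the domain of $(x,y)$, either by branching or by means of a piecewise relaxation. On a given cell, the best enclosure consists of the convex and the concave envelope. Its quality thus depends only on the shape of the cell, and it is natural to ask which shapes make the best use of a given number of cells.

For rectangles, the envelopes are those of McCormick \cite{McC76}. A uniform grid of $N$ squares on $[0,1]^2$ leaves a gap between them that is at most $1/(2N)$ and equals $1/(6N)$ on average. Maximum and average errors of related discretizations are analyzed in \cite{BBBHH22}. For piecewise linear approximation of $xy$ on triangles, the optimal error also has order $1/N$, and the work in \cite{PKHJS00,ARW18,BHH26} concerns the leading constant. Envelopes over convex polygons were derived by Locatelli \cite{Loc16,Loc18} and applied to two-dimensional projections in \cite{MSG20}.

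Nonconvex domains have been considered only recently. Zhu, He and Tawarmalani \cite{ZHT26} show that the hull of a multilinear function over an axis-aligned region is generated by the corner points of the region. G\"o\ss, Krause, Kuchlbauer and Kuen \cite{GKKK26} compute the convex envelope of $xy$ over any simple polygon and simplify the computation for orthogonal polygons. They show by an example that passing to the convex hull of the domain weakens the envelope at points of the original polygon. They also ask how the effort invested in polygonal domains relates to the strength obtained.

We answer a quantitative form of this question. While \cite{GKKK26} uses one polygon per bilinear term, we allow a partition of the box into $N$ simple polygons with at most $m$ vertices each, and we use both exact envelopes on every cell. As in the example of \cite[Section~4.3]{GKKK26}, the envelopes are evaluated on the polygon itself and not on its convex hull. Our main result, Theorem~\ref{thm:main}, is that the smallest achievable gap is
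\[
\Theta\!\left(\frac{1}{N\log\log\min\{N,m\}}\right)\qquad(N,m\ge4),
\]
with absolute constants, for both the maximum and the average gap. Thus, the order $1/N$ is not a barrier once nonconvex cells are admitted. Orthogonal polygons with two linear inequalities each already beat it by an unbounded factor, which is lost if the cells are convexified. On the other hand, no choice of polygons and no choice of valid convex cuts in $(x,y,z)$ improves on a McCormick grid by more than a doubly logarithmic factor. To our knowledge, neither bound was known.

Two further results show where the double logarithm comes from. A single compact domain in the unit square can have gap at most $\eps$ on an area of order $\eps\log(1/\eps)$ as $\eps\to0$, and on no more. Overlapping cells with unrestricted numbers of vertices can exploit this fully, and their optimal gap is $\Theta(1/(N\log N))$. The further loss for partitions is caused by the topology of the plane.

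Our partition adapts the iterated hyperbolic staircase of H.~Bohr from the theory of differentiation of integrals; see \cite{Sak35,dG75}. We slice each staircase into bands, so that staircases of all sizes yield cells with the same bound on the gap. The construction with overlaps uses random translates, a standard device for coverings \cite{Rog57}.

Section~\ref{sec:prelim} fixes the notation and settles convex cells. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:ortho} matches it with orthogonal polygons. Overlapping cells are treated in Section~\ref{sec:covers}, after which we list some open questions.

\section{Problem setting and preliminaries}\label{sec:prelim}

Throughout, $f(x,y)=xy$ and $Q=[0,1]^2$. We write $|S|$ for the Lebesgue measure of a subset of the line or of the plane. The width and height of the axis-parallel bounding box of $S\subseteq\R^2$ are $w(S)$ and $h(S)$. The symbol $\log$ denotes the logarithm to base $2$, and a \emph{power of two} may have any integer exponent. Constants hidden in $O(\cdot)$ are absolute.

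A \emph{polygon} is the compact region bounded by a simple closed polygonal curve. It is \emph{orthogonal} if each edge is parallel to a coordinate axis. The interior of a polygon is path-connected and dense in the polygon, and a polygon with $m$ vertices can be cut into $m-2$ triangles.

\begin{definition}[Gap]
Let $P\subseteq\R^2$ be nonempty and compact. The convex envelope $\conv_{f,P}$ is the largest convex function on $\conv(P)$ that does not exceed $f$ on $P$. The concave envelope is $\conc_{f,P}\coloneqq-\conv_{-f,P}$, and the \emph{gap} of $P$ is
\[
\gap_P\coloneqq\conc_{f,P}-\conv_{f,P}.
\]
\end{definition}

\noindent The gap is concave and nonnegative on $\conv(P)$. The definition also gives the following properties.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} If $P'\subseteq P$, then $\gap_{P'}\le\gap_P$ on $\conv(P')$.
\item\label{G2} If $\ell\le f\le\ell+\eps$ on $P$ for an affine function $\ell$, then $\gap_P\le\eps$.
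\item\label{G3} A map $(x,y)\mapsto(\alpha x+x_0,\beta y+y_0)$ with $\alpha\beta\ne0$ multiplies gaps by $|\alpha\beta|$. Exchanging the coordinates preserves gaps.
\end{enumerate}
By \ref{G3}, all results for $Q$ transfer to arbitrary boxes.

\begin{definition}[Optimal gap]
An \emph{$(N,m)$-partition} is a family $\mathcal P$ of at most $N$ polygons, called \emph{cells}, with at most $m$ vertices each, pairwise disjoint interiors, and union $Q$. We set
\[
E_{\max}(N,m)\coloneqq\inf_{\mathcal P}\,\max_{P\in\mathcal P}\,\sup_{\pp\in P}\gap_P(\pp),
\qquad
E_{\mathrm{vol}}(N,m)\coloneqq\inf_{\mathcal P}\sum_{P\in\mathcal P}\int_P\gap_P(\pp)\,d\pp,
\]
where both infima range over all $(N,m)$-partitions.
\end{definition}

\noindent Since $|Q|=1$, we have $E_{\mathrm{vol}}\le E_{\max}$. For integers $N,m\ge4$, we abbreviate
\[
\Lambda\coloneqq\log\log\min\{N,m\}\ge1.
\]
We first record the bound for convex domains. It follows from the usual formula for the interpolation error of $xy$ at the midpoint of a segment; cf.\ \cite{PKHJS00,ARW18}.

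\begin{proposition}\label{prop:convex}
Let $K$ be compact and convex with $|K|>0$, and let $\eps>0$. Then
\[
\bigl|\{\pp\in K:\gap_K(\pp)\le\eps\}\bigr|\le\frac{48\eps}{w(K)h(K)}\,|K|\le48\eps.
\]
\end{proposition}
\begin{proof}
Write $w=w(K)$ and $h=h(K)$. We claim that there are $\pp,\qq\in K$ with
\begin{equation}\label{eq:pair}
|p_x-q_x|\,|p_y-q_y|\ge wh/6.
\end{equation}
Take a leftmost and a rightmost point. If their heights differ by at least $h/3$, they satisfy \eqref{eq:pair}. Otherwise, a highest or a lowest point has vertical distance at least $h/3$ from both. It has horizontal distance at least $w/2$ from one of them, which proves the claim.

At $\zz=(\pp+\qq)/2\in K$, we have
\begin{equation}\label{eq:midpoint}
\tfrac12\bigl(f(\pp)+f(\qq)\bigr)-f(\zz)=\tfrac14(p_x-q_x)(p_y-q_y).
\end{equation}
Both $\frac12(f(\pp)+f(\qq))$ and $f(\zz)$ lie between the two envelopes at $\zz$. Hence, $G\coloneqq\gap_K(\zz)\ge wh/24$. By concavity and nonnegativity, $\gap_K\ge(1-\lambda)G$ on $\zz+\lambda(K-\zz)$ for $0\le\lambda\le1$. If $\eps<G$, the set in question therefore has area at most $(1-(1-\eps/G)^2)|K|\le2\eps|K|/G$. If $\eps\ge G$, the bound $2\eps|K|/G$ is trivial.
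\end{proof}

\noindent Thus, if each of $N$ cells is replaced by its convex hull before the envelopes are computed, the gap exceeds $1/(96N)$ on at least half of $Q$.

\begin{remark}
Two features of the setting matter. First, the condition $(x,y)\in P$ is retained. The proof of \eqref{eq:pair} does not use convexity. By \eqref{eq:midpoint}, the convex hull of the graph of $f$ over a largest cell thus always contains a point with $|z-xy|\ge1/(24N)$, possibly above a point outside the cell. Second, both envelopes are used, as an equation $z=xy$ requires. Underestimation alone is much easier: since $4xy=(x+y)^2-(x-y)^2$, replacing $(x-y)^2$ by its secants on $N$ equal diagonal strips gives the error $1/(4N^2)$.
\end{remark}

\section{Lower bound for nonconvex cells}\label{sec:lower}

The proof has two independent parts. We first analyze the points at which a single domain has a small gap. We then show that one configuration arising from this analysis is rare among polygons with disjoint interiors.

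\subsection{Points with a small gap}

Fix a nonempty compact set $P$ and $\eps>0$. Let $Z=Z_\eps(P)$ be the set of all $\pp\in P\cap\inte\conv(P)$ at which both envelopes are differentiable and $\gap_P(\pp)\le\eps$. A convex function is differentiable almost everywhere in the interior of its domain \cite[Theorem~25.5]{Roc70}. Hence, $Z$ differs from $\{\pp\in P:\gap_P(\pp)\le\eps\}$ by a null set. Put
\[
u\coloneqq\conv_{f,P}-f,\qquad v\coloneqq\conc_{f,P}-f,
\]
so that $-\eps\le u\le0\le v\le\eps$ on $Z$. Using partial derivatives, define on $Z$
\[
s\coloneqq\max\{|u_x|,|v_x|\},\qquad t\coloneqq\max\{|u_y|,|v_y|\}.
\]
For $\pp\in Z$, the tangent planes of the two envelopes at $\pp$ enclose $f$ on all of $P$. Let $\qq=\pp+(\xi,\eta)\in P$. Since $f(\qq)=f(\pp)+\nabla f(\pp)^\top(\xi,\eta)+\xi\eta$, we obtain
\begin{equation}\label{eq:tangent}
u_x(\pp)\xi+u_y(\pp)\eta-\eps\;\le\;\xi\eta\;\le\;v_x(\pp)\xi+v_y(\pp)\eta+\eps.
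\end{equation}
These are hyperbola conditions of the kind studied in \cite[Section~3.1]{GKKK26}, here imposed from both sides at once. In particular,
\begin{equation}\label{eq:cross}
|\xi\eta|\le s(\pp)|\xi|+t(\pp)|\eta|+\eps.
\end{equation}
The next two lemmas are stated for $s$. Exchanging the coordinates gives their counterparts for $t$.

\begin{lemma}\label{lem:slice}
For $\sigma>0$, every horizontal line meets $\{\pp\in Z:s(\pp)>\sigma\}$ in a set of length at most $4\eps/\sigma$.
\end{lemma}
\begin{proof}
On a horizontal line, $f$ is affine, so $u$ and $-v$ are convex. Both take values in $[-\eps,0]$ on $Z$. If $u_x>\sigma$ at two points of $Z$ on the line, or $u_x<-\sigma$ at both, then their values of $u$ differ by at least $\sigma$ times their distance. Each of these two sets therefore has diameter at most $\eps/\sigma$. The same holds for $-v$.
\end{proof}

\noindent The central estimate is that each dyadic range of $s$ accounts for an area $O(\eps)$, whatever the size and shape of $P$.

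\begin{lemma}\label{lem:scale}
For every $\sigma>0$, we have $|\{\pp\in Z:\sigma<s(\pp)\le2\sigma\}|\le384\eps$.
\end{lemma}
\begin{proof}
By inner regularity, it suffices to bound the area of a nonempty compact subset $S$. Let $Y$ be its projection onto the $y$-axis, and write $|Y|=4d$. If $d\le24\sigma$, Lemma~\ref{lem:slice} gives $|S|\le96\sigma\cdot4\eps/\sigma=384\eps$. Assume now that $d>24\sigma$, and set
\[
\omega\coloneqq w(S),\qquad \mu\coloneqq(2\sigma\omega+\eps)/d.
\]
Consider $\pp,\qq^+,\qq^-\in S$ with $q^+_y\ge p_y+d$ and $q^-_y\le p_y-d$. Apply \eqref{eq:tangent} to $\qq^+$ and to $\qq^-$, and divide by $\eta$. The inequalities are reversed for $\qq^-$, so
\[
u_y(\pp)-\mu\le q^+_x-p_x\le v_y(\pp)+\mu,
\qquad
v_y(\pp)-\mu\le q^-_x-p_x\le u_y(\pp)+\mu.
\]
Subtracting eliminates the derivatives and leaves
\begin{equation}\label{eq:aligned}
|q^+_x-q^-_x|\le2\mu.
\end{equation}

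Let $\qq^0$ be a lowest and $\qq^1$ a highest point of $S$. Let $y_0$ be the smallest number with $|Y\cap(-\infty,y_0]|=d$, and let $y_1$ be the largest number with $|Y\cap[y_1,\infty)|=d$. Both belong to $Y$ because $Y$ is closed, and
\[
q^0_y+d\le y_0,\qquad y_0+2d\le y_1,\qquad y_1+d\le q^1_y.
\]
Taking $\pp\in S$ at height $y_0$ in \eqref{eq:aligned} gives $|q^1_x-q^0_x|\le2\mu$. Every $\qq\in S$ has vertical distance at least $d$ from one of the heights $y_0,y_1$. Take $\pp\in S$ at that height, and pair $\qq$ with whichever of $\qq^0,\qq^1$ lies on the other side of $\pp$. By \eqref{eq:aligned}, $q_x$ is within $2\mu$ of $q^0_x$ or of $q^1_x$. Therefore,
\[
\omega\le6\mu=\frac{12\sigma}{d}\,\omega+\frac{6\eps}{d}\le\frac\omega2+\frac{6\eps}{d}.
\]
It follows that $\omega\le12\eps/d$ and $|S|\le\omega|Y|\le48\eps$.
\end{proof}

\noindent Summing over the dyadic ranges yields the following bounds.

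\begin{proposition}\label{prop:area}
Let $P$ be nonempty and compact, with $w=w(P)$ and $h=h(P)$.
\begin{enumerate}[label=(\roman*)]
\item For $R\ge1$, the points of $Z_\eps(P)$ with $s>h/R$ or $t>w/R$ have area at most $768\eps(2+\log R)$.
\item We have $|Z_\eps(P)|=O\bigl(\eps\log(2+wh/\eps)\bigr)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $wh>0$. By Lemma~\ref{lem:slice}, the points with $s>h$ have area at most $4\eps$. The interval $(h/R,h]$ is covered by $\lceil\log R\rceil$ intervals of the form $(\sigma,2\sigma]$, and Lemma~\ref{lem:scale} applies to each. Adding the same bounds for $t$ proves (i).

Part (ii) is trivial if $wh\le3\eps$. Otherwise, put $R=wh/\eps$. If every point of $Z$ has $s>h/R$ or $t>w/R$, the claim follows from (i). If not, some $\pp\in Z$ has $s(\pp)\le\eps/w$ and $t(\pp)\le\eps/h$. By \eqref{eq:cross}, the set $P-\pp$ then lies in
\[
\{(\xi,\eta):|\xi|\le w,\ |\eta|\le h,\ |\xi\eta|\le3\eps\},
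\]
which has area $12\eps\bigl(1+\ln(wh/(3\eps))\bigr)$.
\end{proof}

\subsection{Junctions}

It remains to control the points at which $s$ and $t$ are both small compared with the bounding box. By \eqref{eq:cross}, one such point confines the whole cell to a thin cross centered at that point. We give this situation a name.

\begin{definition}[Junction]
Fix $\rho\ge7$, and let $\tau,\sigma$ be powers of two. An interior point $\pp$ of a polygon $P$ is a \emph{junction of type $(\tau,\sigma)$} of $P$ if
\begin{enumerate}[label=(\roman*)]
\item $w(P)\ge8\rho\tau$ and $h(P)\ge8\rho\sigma$, and
\item every $\qq\in P$ satisfies $|q_x-p_x|\le3\tau$ or $|q_y-p_y|\le3\sigma$.
\end{enumerate}
\end{definition}

\noindent The junctions of a given type form a relatively closed, hence measurable, subset of $\inte P$. The next lemma is the topological step of the proof. It treats all aspect ratios $\sigma/\tau$ at once, which is needed for the dependence on $m$.

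\begin{lemma}\label{lem:junction}
Let $\mathcal P$ be a finite family of polygons in $Q$ with pairwise disjoint interiors, and let $A$ be a power of two. The set of all junctions of members of $\mathcal P$, over all types $(\tau,\sigma)$ with $\tau\sigma=A$, has area at most $168/\rho$.
\end{lemma}
\begin{proof}
If $\pp$ is a junction of type $(\tau,\sigma)$ of $P$, then $P$ extends at least $4\rho\tau$ to the left or to the right of $\pp$. It also extends at least $4\rho\sigma$ below or above $\pp$. Call the junction \emph{positive} if $P$ extends this far to the right and upwards. By reflecting $Q$, it suffices to prove the bound $42/\rho$ for positive junctions.

\emph{A forbidden configuration.} Let $\pp=(x,y)$ and $\pp'=(x',y')$ be positive junctions of $P,P'\in\mathcal P$, of types $(\tau,\sigma)$ and $(\tau',\sigma')$, respectively. We claim that the inequalities
\begin{equation}\label{eq:forbidden}
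4\tau+3\tau'\le x'-x\le3\rho\tau-3\tau',
\qquad
4\sigma'+3\sigma\le y-y'\le3\rho\sigma'-3\sigma
\end{equation}
cannot all hold. Suppose they do. Then $x'-x>3\tau$ and $y-y'>3\sigma$, so $\pp'\notin P$ and $P\ne P'$. Consider the rectangle
\[
W\coloneqq[x'-3\tau',x'+3\tau']\times[y-3\sigma,y+3\sigma].
\]
There is a path in $\inte P$ from $\pp$ to a point with abscissa greater than $x+3\rho\tau$. By \eqref{eq:forbidden}, it has a subpath that stays in the vertical slab spanned by $W$ and joins the two boundary lines of this slab. All points of the subpath have abscissa at least $x+4\tau$, so their heights are within $3\sigma$ of $y$. Thus, $W\cap\inte P$ contains a path from the left to the right side of $W$. In the same way, $W\cap\inte P'$ contains a path from the bottom to the top side. Two such paths intersect, which contradicts the disjointness of the interiors.

\emph{One type.} For each type $(\tau,\sigma)$, tile the plane by a grid of rectangles of width $\rho\tau$ and height $\rho\sigma$. Call a rectangle $D$ of this grid \emph{occupied} if it contains a positive junction of this type. Two such junctions in $D$ cannot differ by $\theta(\tau,-\sigma)$ with $\theta\ge7$, since then $7\le\theta\le\rho$ and \eqref{eq:forbidden} holds.

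In the coordinates $(x/\tau,y/\sigma)$, the rectangle $D$ is a square of side $\rho$. On each line of slope $-1$, the abscissae of its junctions lie in an interval of length $7$. The intercepts of the lines that meet the square fill an interval of length $2\rho$. By Fubini's theorem, the positive junctions of type $(\tau,\sigma)$ occupy at most a fraction $14/\rho$ of $D$.

\emph{All types with $\tau\sigma=A$.} It remains to show that the areas of all occupied rectangles sum to at most $3$. For an occupied rectangle $D$ of type $(\tau,\sigma)$ with a positive junction $\pp$, let $D^+\coloneqq D+(2\rho\tau,2\rho\sigma)$. Every $\zz\in D^+$ satisfies
\begin{equation}\label{eq:shift}
\zz-\pp\in[\rho\tau,3\rho\tau]\times[\rho\sigma,3\rho\sigma].
\end{equation}
As $\pp$ is positive, $D^+$ lies in the bounding box of its polygon, and hence in $Q$.

Suppose that two shifted rectangles, of types $(\tau,\sigma)$ and $(\tau',\sigma')$ with $\tau'\le\tau/8$, share a point. Since $\tau\sigma=\tau'\sigma'$, we also have $\sigma\le\sigma'/8$. By \eqref{eq:shift}, their junctions $(x,y)$ and $(x',y')$ satisfy
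\[
\rho\tau-3\rho\tau'\le x'-x\le3\rho\tau-\rho\tau',
\qquad
\rho\sigma'-3\rho\sigma\le y-y'\le3\rho\sigma'-\rho\sigma.
\]
Because $\rho\ge7$, we have $\rho\tau-(3\rho+3)\tau'\ge(5\rho-3)\tau/8\ge4\tau$, and likewise $\rho\sigma'-(3\rho+3)\sigma\ge4\sigma'$. Hence, \eqref{eq:forbidden} holds, which is impossible.

Every point of $Q$ therefore lies in shifted rectangles of at most three types. Shifted rectangles of the same type have disjoint interiors. The sum of all their areas is thus at most $3$.
\end{proof}

\subsection{Overall bound}

We now combine the two parts. The polygons need not cover $Q$, so the result also applies to subdivisions of a given polygonal domain.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $N,m\ge4$, and let $\mathcal P$ be a family of at most $N$ polygons in $Q$, with at most $m$ vertices each and pairwise disjoint interiors. Then
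\[
\sum_{P\in\mathcal P}\Bigl|\Bigl\{\pp\in P:\gap_P(\pp)\le\frac{c}{N\Lambda}\Bigr\}\Bigr|\le\delta.
\]
\end{theorem}
\begin{proof}
Let $0<\eps\le1$, and set
\[
T\coloneqq\min\{768m^2/\delta,\;1/\eps\},\qquad\rho\coloneqq672(1+\log T)/\delta.
\]
We first prove
\begin{equation}\label{eq:master}
\sum_{P\in\mathcal P}|Z_\eps(P)|\le\delta/2+O(N\eps\log\rho).
\end{equation}
Cut each $P\in\mathcal P$ into at most $m$ triangles. A triangle $\Delta$ is \emph{large} if $w(\Delta)h(\Delta)>192\eps/\delta$, and \emph{small} otherwise. The functions $s$ and $t$ always refer to the whole polygon $P$. We remove from $Z_\eps(P)$ the boundary of $P$, which is a null set, and the following four sets.
\begin{enumerate}[label=(\arabic*)]
\item \emph{All points in large triangles.} By \ref{G1} and Proposition~\ref{prop:convex}, they occupy at most a fraction $\delta/4$ of each such triangle. Their total area, over all $P$, is at most $\delta/4$.
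\item \emph{All of $Z_\eps(P)$, if $w(P)h(P)<256\rho^2\eps$.} By Proposition~\ref{prop:area}(ii), this is an area $O(\eps\log\rho)$ per polygon.
\item \emph{All points with $s>h(P)/(16\rho)$ or $t>w(P)/(16\rho)$.} By Proposition~\ref{prop:area}(i), this is again $O(\eps\log\rho)$ per polygon.
\item \emph{In each small triangle $\Delta$, all points with $s>m\,h(\Delta)$ or $t>m\,w(\Delta)$.} By Lemma~\ref{lem:slice}, the first condition holds on an area of at most $h(\Delta)\cdot4\eps/(m\,h(\Delta))=4\eps/m$. The same bound applies to the second. This gives at most $8\eps$ per polygon.
\end{enumerate}

Let $\pp\in Z_\eps(P)$ be a remaining point, and let $\Delta$ be a small triangle containing it. We show that $\pp$ is a junction. Let $\tau^*$ and $\sigma^*$ be the largest powers of two not exceeding $w(P)/(8\rho)$ and $h(P)/(8\rho)$, respectively. By (2) and (3),
\[
\eps\le\tau^*\sigma^*\le1,\qquad t(\pp)\le\tau^*,\qquad s(\pp)\le\sigma^*.
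\]
Round $m\,w(\Delta)$ up to a power of two, and let $\tau$ be the minimum of the result and $\tau^*$. Define $\sigma$ from $m\,h(\Delta)$ and $\sigma^*$ in the same way. By (4), we have $t(\pp)\le\tau$ and $s(\pp)\le\sigma$. Moreover,
\[
\tau\sigma\le\min\{4m^2w(\Delta)h(\Delta),\,1\}\le T\eps.
\]
As long as $\tau\sigma<\eps$, double one of $\tau,\sigma$ that is still below $\tau^*,\sigma^*$, respectively. After each such step, $\tau\sigma\le\min\{2\eps,1\}\le T\eps$. We end with powers of two satisfying
\[
t(\pp)\le\tau\le\tau^*,\qquad s(\pp)\le\sigma\le\sigma^*,\qquad\eps\le\tau\sigma\le T\eps.
\]
If some $\pp+(\xi,\eta)\in P$ had $|\xi|>3\tau$ and $|\eta|>3\sigma$, then \eqref{eq:cross} would give
\[
|\xi\eta|\le\sigma|\xi|+\tau|\eta|+\tau\sigma<\bigl(\tfrac13+\tfrac13+\tfrac19\bigr)|\xi\eta|,
\]
which is impossible. Hence, $\pp$ is a junction of type $(\tau,\sigma)$.

The interval $[\eps,T\eps]$ contains at most $1+\log T$ powers of two. By Lemma~\ref{lem:junction}, the remaining points of all polygons together have area at most $168(1+\log T)/\rho=\delta/4$. This proves \eqref{eq:master}.

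Finally, let $\eps=c/(N\Lambda)$ with $0<c\le1$, and write $M=\min\{N,m\}$. Since $\Lambda\le N$, we have $T\le2^{10}M^2/(c\delta)$. Using $\log M\ge2$, we get $1+\log T\le\bigl(8+\log\frac1{c\delta}\bigr)\log M$, and hence
\[
N\eps\log\rho\le c\,\Bigl(1+\log\Bigl(\frac{672}{\delta}\Bigl(8+\log\frac1{c\delta}\Bigr)\Bigr)\Bigr).
\]
The right-hand side does not depend on $N$ or $m$, and it tends to $0$ with $c$. For small $c$, the last term of \eqref{eq:master} is therefore at most $\delta/2$.
\end{proof}

\section{Matching construction: orthogonal polygons}\label{sec:ortho}

We now show that Theorem~\ref{thm:lower} has the right order. It is convenient to work in a large square with gap at most $2$ and to rescale at the end. All cells will be unions of axis-parallel rectangles in consecutive columns, one per column, in which neighboring rectangles share a segment of positive length. Such a union is an orthogonal polygon with at most four vertices per column.

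\subsection{Hyperbolic bands}

Let $a$ be a positive integer. Divide $[0,a]^2$ into $a^2$ columns of width $1/a$, and divide the $j$-th column into $j$ equal rectangles. For $1\le i\le a^2$, the \emph{band} $B_i$ collects the $i$-th rectangle from the bottom of every column that has one:
\[
B_i\coloneqq\bigcup_{j=i}^{a^2}\Bigl[\frac{j-1}{a},\frac ja\Bigr]\times\Bigl[\frac{(i-1)a}{j},\frac{ia}{j}\Bigr].
\]
The bands cover $[0,a]^2$ and have disjoint interiors; see Figure~\ref{fig:bands}. We write $U_g\coloneqq B_1\cup\dots\cup B_g$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.4]
\foreach \col in {1,...,9}{
  \foreach \row in {1,...,\col}{
    \pgfmathtruncatemacro{\tone}{8+20*mod(\row-1,3)}
    \fill[black!\tone] ({(\col-1)/3},{3*(\row-1)/\col}) rectangle ({\col/3},{3*\row/\col});
  }
}
\draw[thick] (0,0) rectangle (3,3);
\node at (0.5,0.5) {$B_1$};
\node at (1.17,1.1) {$B_2$};
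\end{tikzpicture}
\caption{The nine bands for $a=3$. The first bands are the largest, but all have gap at most $2$.}
\label{fig:bands}
\end{figure}

\begin{lemma}\label{lem:bands}
Let $1\le i,g\le a^2$.
\begin{enumerate}[label=(\roman*)]
\item The band $B_i$ is an orthogonal polygon with at most $4a^2$ vertices. On $B_i$ we have $i-2<xy\le i$, and hence $\gap_{B_i}\le2$.
\item The set $U_g$ contains all points of $[0,a]^2$ with $xy\le g-1$. If $(x,y)\in U_g$, then $[0,x]\times[0,y]\subseteq U_g$.
\item We have $|U_g|\ge g\ln(a^2/g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ge i$ we have $(i-1)/j<i/(j+1)$, so neighboring rectangles of $B_i$ share a segment of positive length. On the rectangle in column $j$,
\[
i\ge xy\ge\frac{(j-1)(i-1)}{j}=i-1-\frac{i-1}{j}>i-2.
\]
Together with \ref{G2}, this proves (i). It also shows that $xy>g-1$ on all bands after $B_g$. In column $j$, the set $U_g$ has height $a\min\{1,g/j\}$, which does not increase with $j$. This proves (ii). Finally,
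\[
|U_g|=g+\sum_{j=g+1}^{a^2}\frac gj\ge g\Bigl(1+\ln\frac{a^2+1}{g+1}\Bigr)\ge g\Bigl(1+\ln\frac{a^2}{2g}\Bigr)\ge g\ln\frac{a^2}{g}.\qedhere
\]
\end{proof}

\begin{remark}
On $B_1$ we have $0\le xy\le1$. Scaled into $Q$, this band has gap at most $\eps=a^{-2}$ and area at least $\eps\ln(1/\eps)$. Thus, Proposition~\ref{prop:area}(ii) is tight up to a constant. After convexification, the gap stays below $\eps$ only on an area of at most $48\eps$, by Proposition~\ref{prop:convex}.
\end{remark}

\subsection{Recursive partition}

The bands have average area $1$, so using all of them is no better than using unit squares. The first $a^2/k$ bands, however, have average area at least $\ln k$. We keep only these and repeat the construction in the rest of the square.

\begin{proposition}\label{prop:recursion}
Let $k\ge3$ and $n\ge0$ be integers, and let $a=k^n$. Then $[0,a]^2$ can be partitioned into at most $\theta_na^2$ orthogonal polygons, each with at most $4a^2$ vertices and gap at most $2$, where
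\[
\theta_n\coloneqq\frac{3}{\ln k}+\Bigl(1-\frac{\ln k}{k}\Bigr)^n.
\]
\end{proposition}
\begin{proof}
By \ref{G2} and \ref{G3}, a compact subset of an axis-parallel unit square has gap at most $1$. This settles $n=0$. For $n\ge1$, put $g=a^2/k$ and take $B_1,\dots,B_g$ as cells. Divide $[0,a]^2$ into $k^2$ subsquares of side $a/k$. A subsquare is \emph{free} if its interior misses $U_g$. It is \emph{cut} if it is neither free nor contained in $U_g$.

By Lemma~\ref{lem:bands}(iii), the free subsquares have total area at most $(1-\frac{\ln k}{k})a^2$. We partition each of them by induction.

If a subsquare is not free, then all earlier subsquares on its diagonal of slope $1$ lie in $U_g$, by Lemma~\ref{lem:bands}(ii). Each of the $2k-1$ diagonals therefore carries at most one cut subsquare. We divide the cut subsquares into unit squares, of which there are at most $2a^2/k$ in total. For each such unit square $S\not\subseteq U_g$, the closure of $S\setminus U_g$ becomes a cell. Since the height of $U_g$ does not increase from left to right, this cell consists of rectangles in at most $a$ consecutive columns, all reaching the top side of $S$. It is thus an orthogonal polygon with at most $4a$ vertices and gap at most $1$.

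The total number of cells is at most
\[
\frac{a^2}{k}+\frac{2a^2}{k}+\Bigl(1-\frac{\ln k}{k}\Bigr)\theta_{n-1}a^2=\theta_na^2.\qedhere
\]
\end{proof}

\noindent Choosing $k$ as large as $N$ and $m$ permit gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all integers $N,m\ge4$,
\[
\frac{c}{N\log\log\min\{N,m\}}\le E_{\mathrm{vol}}(N,m)\le E_{\max}(N,m)\le\frac{160}{N\log\log\min\{N,m\}}.
\]
The upper bound is achieved by a partition into orthogonal polygons. If the number of vertices is unrestricted, the same bounds hold with $\log\log N$ in the denominators.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower} with $\delta=1/2$, every $(N,m)$-partition has a gap of at least an absolute constant times $1/(N\Lambda)$ on half of $Q$. This gives the lower bound.

For the upper bound, let $M=\min\{N,m\}$. If $M<4\cdot3^6$, then $\Lambda\le4$, and the uniform grid with $\lfloor\sqrt N\rfloor^2\ge N/4$ squares has gap at most $4/N$. Otherwise, let $k\ge3$ be the largest integer with $4k^{2k}\le M$. Apply Proposition~\ref{prop:recursion} with $n=k$ and $a=k^k$. The cells have at most $4a^2\le m$ vertices, and
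\[
\theta_k\le\frac{3}{\ln k}+\frac1k\le\frac{4}{\ln k}.
\]
Let $b\coloneqq\bigl\lfloor\sqrt{N\ln k/(4a^2)}\bigr\rfloor\ge1$. Arrange $b^2$ copies of the partition in a square of side $ab$, and scale this square to $Q$. There are at most $4a^2b^2/\ln k\le N$ cells. By \ref{G3}, their gap is at most
\[
\frac{2}{a^2b^2}\le\frac{32}{N\ln k}.
\]
By the maximality of $k$, we have $\log M<2+(2k+2)\log(k+1)\le2k^2\le k^3$. Hence, $\Lambda\le3\log k\le5\ln k$, and the upper bound follows.

For the last statement, use the lower bound with any sufficiently large $m\ge N$, and the upper bound with $m=N$.
\end{proof}

\noindent All gaps in the construction were bounded through \ref{G2}. Two parallel planes per cell therefore achieve the optimal order, while the lower bound holds even for the exact envelopes.

\section{Overlapping cells}\label{sec:covers}

A disjunctive relaxation remains valid when its cells overlap. In that case Lemma~\ref{lem:junction} no longer applies, and the full logarithm of Proposition~\ref{prop:area}(ii) can be gained. The reason is that crossing bands can fill a constant fraction of a square in one round, whereas the set $U_g$ above fills a fraction of order $(\ln k)/k$.

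\begin{lemma}\label{lem:cover}
Let $a_0=1$ and $a_n=2^{2^n}a_{n-1}$ for $n\ge1$. Then $[0,a_n]^2$ is the union of at most $112\cdot2^{-n}a_n^2$ orthogonal polygons with gap at most $2$.
\end{lemma}
\begin{proof}
The case $n=0$ is clear. For $n\ge1$, write $a=a_n$, $r=2^n$ and $k=2^r$, and let $g=a^2/k+1\le2a^2/k$.

We first restrict the bands to a rectangle $[0,\alpha]\times[0,\beta]$ with $0<\alpha,\beta\le a$, dropping parts of area zero. The band $B_i$ retains the columns $j\ge i$ with $(j-1)/a<\alpha$ and $(i-1)a/j<\beta$. These columns are consecutive, and neighboring rectangles still share a segment of positive length. Each restricted band is thus empty or an orthogonal polygon. The first $g$ of them cover all points of the rectangle with $xy\le a^2/k$.

A point $\zz\in[0,a]^2$ splits the square into at most four rectangles with a corner at $\zz$. Reflect the preceding construction into each of them. By \ref{G1} and \ref{G3}, we obtain at most $4g$ polygons with gap at most $2$ that cover
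\[
X(\zz)\coloneqq\{(x,y)\in[0,a]^2:|x-z_x|\,|y-z_y|\le a^2/k\}.
\]

Now divide the square into $k^2$ subsquares of side $a/k=a_{n-1}$, indexed by $\{1,\dots,k\}^2$. Let $\zz$ be the lower left corner of a uniformly random subsquare $(l,l')$. The subsquare $(i,i')$ lies in $X(\zz)$ whenever
\[
(|i-l|+1)(|i'-l'|+1)\le k.
\]
Each factor attains all values $1,\dots,k/2$. For each $e=1,\dots,r-1$, there are therefore at least $k/2$ choices of $(l,l')$ for which the first factor lies in $(2^{e-1},2^e]$ and the second is at most $k/2^e$. Hence, every subsquare lies in $X(\zz)$ with probability at least $(r-1)/(2k)\ge r/(4k)$.

Choose $\lceil6k/r\rceil\le7k/r$ such points independently. A given subsquare lies in none of the sets $X(\zz)$ with probability at most $\exp(-3/2)<1/4$. For some choice, at most $k^2/4$ subsquares remain, and we cover these by induction. The number of polygons is at most
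\[
\frac{7k}{r}\cdot\frac{8a^2}{k}+\frac{k^2}{4}\cdot\frac{224}{r}\cdot\frac{a^2}{k^2}=\frac{112a^2}{r}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cover}
There are absolute constants $c,C>0$ such that the following holds for all integers $N\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For any nonempty compact sets $P_1,\dots,P_N\subseteq Q$, the points $\pp$ with $\pp\in P_i$ and $\gap_{P_i}(\pp)\le c/(N\log N)$ for some $i$ have area at most $1/2$.
\item The square $Q$ is the union of at most $N$ orthogonal polygons with gap at most $C/(N\log N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:area}(ii), the area in (i) is $O\bigl(c\log(2+N^2/c)/\log N\bigr)$. This tends to $0$ with $c$, uniformly in $N\ge2$.

For (ii), let $n$ be maximal with $a_n^2\le N$. Since $a_{n+1}^2<2^{2^{n+3}}$, we have $2^n>(\log N)/8$. Using either unit squares or Lemma~\ref{lem:cover}, we cover $[0,a_n]^2$ by at most $F\coloneqq\min\{1,112\cdot2^{-n}\}\,a_n^2\le N$ polygons. Let $b=\lfloor\sqrt{N/F}\rfloor$, arrange $b^2$ copies in a square, and scale it to $Q$. This uses at most $N$ polygons, and their gap is at most
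\[
\frac{2}{a_n^2b^2}\le\frac{8F}{a_n^2N}\le\frac{7168}{N\log N}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have found the optimal order of the gap between the envelopes of $xy$ on $N$ cells, measured at the points of the cells. It is $1/N$ for convex cells, $1/(N\log\log N)$ for partitions into simple polygons, and $1/(N\log N)$ for overlapping polygons. Orthogonal polygons attain all three orders, so the restriction to this class in \cite[Section~4]{GKKK26} costs only a constant factor in this setting. With at most $m$ vertices per cell, a partition gains a factor of order $\log\log\min\{N,m\}$ over a McCormick grid. These results concern the subdivision of a region that must be covered entirely. They do not limit the benefit of cutting off infeasible parts of the box, which is how polygons are used in the experiments of \cite{GKKK26}.

We have not optimized the constants, and we do not know whether $N\log\log N\cdot E_{\max}(N,N)$ converges. The dependence on $m$ for overlapping cells is also not determined here. Finally, our lower bound uses that $xy$ is affine along the coordinate directions. It would be interesting to know whether the doubly logarithmic law holds for all smooth bivariate functions with an indefinite Hessian.

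\end{document}
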